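# Learning across Data Owners without Convexity: A $1/\sqrt n$ Barrier for Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under joint differential privacy, each of $n$ data owners may fit personalized parameters to its users' data without noise, provided that everything the other owners see protects each user. Huang et al. analyze this model for convex losses and evaluate it on neural networks. We ask whether arbitrarily many personalized parameters can be trained this way when the loss is smooth but not convex.

For algorithms that make polynomially many gradient queries, the answer is no. In high dimension, the best attainable gradient norm is $\tilde\Theta(1/\sqrt n)$, where $n$ counts owners. Adding users to each owner improves this by at most logarithmic factors. The barrier is computational: with unlimited queries, an algorithm based on the topological central point theorem drives the gradient norm to zero, whatever the number of personalized parameters.

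## 1 Introduction

Platforms that train a model together often share some parameters and keep the rest to themselves. Huang, Jiang, Liu, Mahdian, Mao and Mirrokni [1] model this with joint differential privacy (joint-DP) [2]. Their model separates two roles: an *owner* keeps the personalized parameters, while the unit of privacy is one of its many *users*. The hope is to pay only for the shared parameters and to spread that cost over all users.

The separation creates a difficulty. One user can influence the owner's personalized parameters, which then influence the gradients of all the owner's other users. Convexity and regularization limit this influence. Without convexity, it can grow exponentially during training. We ask whether a more careful algorithm can prevent this.

### 1.1 Our Contributions

**Problem setting.** Each of $n$ owners has $r$ users, who hold $m/r$ records each. The $m$ records of owner $j$ are i.i.d. from $\mathcal P_j$. Owner $j$ has parameters $x_j\in\mathbb R^k$, and all owners share $u\in\mathbb R^\ell$. As in [1], let
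$$f_j(x_j,u)=\mathbb E_{z\sim\mathcal P_j}\,h(x_j,u,z),\qquad f(x,u)=\frac1n\sum_j f_j(x_j,u).$$
We call $h$ *regular* if each $h(\cdot,\cdot,z)$ is nonnegative, at most $1$ at the origin, $1$-Lipschitz and $1$-smooth. The goal is to make
$$\mathsf{Stat}(x,u)=\Big(\frac1n\sum_j\|\nabla_xf_j(x_j,u)\|^2+\Big\|\frac1n\sum_j\nabla_uf_j(x_j,u)\Big\|^2\Big)^{1/2}$$
small. Note that $\|\nabla f\|\le\mathsf{Stat}\le1$. Our upper bounds hold for $\mathsf{Stat}$, and our lower bound holds even for $\|\nabla f\|$.

**Algorithms and privacy.** An algorithm sees all the records. It accesses the loss by *queries*, each of which returns the value and gradient of $h$ at a chosen $(x,u,z)$. It must satisfy joint-DP for every regular loss. Its internal computation need not be private.

**Our theoretical results.**

**Theorem 1.1 (Informal).** *Fix $\varepsilon\le10$ and $\delta=1/\mathrm{poly}(m)\le1/(20m)$. Suppose that $\ell\ge Cn\log m$, $r\ge\mathrm{poly}(\ell)$ and $k\ge\mathrm{poly}(m)$. Under $(\varepsilon,\delta)$ joint-DP:*

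1. *A one-pass algorithm attains $\mathbb E\,\mathsf{Stat}=O(1/\sqrt n)$.*
2. *Every algorithm with $\mathrm{poly}(m)$ queries has $\mathbb E\|\nabla f\|=\Omega\big(1/(\sqrt n\log^2m)\big)$ on some instance.*
3. *With unlimited queries, $\mathbb E\,\mathsf{Stat}\le\alpha$ is attainable once $r\ge\mathrm{poly}(\ell/\alpha)$.*

The formal statements are Theorems 3.1, 4.1 and 3.2. For a single owner and $\ell=\Theta(\log m)$, they give an exponential separation. Record-level joint-DP permits gradient norm $m^{-\Omega(1)}$, but attaining it takes $\exp(m^{\Omega(1)})$ queries. Without privacy, $m$ queries suffice.

### 1.2 Related Work

The closest work is [1], whose theory is convex. Earlier analyses of personalization under joint-DP [3, 4] protect an owner's whole dataset, so the difficulty above does not arise. Bounds for privately finding stationary points, such as those of [5], concern releasing the entire model. Lowy and Liu [6] obtain bounds independent of the dimension of an unreleased variable in bilevel optimization, assuming strong convexity in that variable. Menart and Nikolov [7] prove polynomial query lower bounds for private convex optimization, and Steinke and Steinke [8] study the query cost of privatizing black-box statistics. We know of no earlier superpolynomial query lower bound caused by privacy for first-order stationary points.

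Our algorithms build on sample-and-aggregate [9]. The second samples a point by its depth, as in [10], but uses Karasev's topological central point theorem [11] in place of the convex one.

Our lower bound borrows several ideas. Forcing every efficiently found output to identify a record is the strategy behind the hardness of synthetic data [12]. Hiding directions from a gradient oracle is standard [13]. Hidden paths, with a default direction leading back to the start, come from [14]. Lemma 4.3 is a relative of the theorem of Gao, Roghani, Rubinstein and Saberi [15] that three colors are hard to find in a high-dimensional Sperner coloring. Their construction uses a number of bits of precision linear in the dimension. We need a polylogarithmic number, so we give a different one.

## 2 Preliminaries

**Definition 2.1 (Joint-DP).** An algorithm with output $(x_1,\dots,x_n,u)$ is $(\varepsilon,\delta)$ joint-DP if, whenever $\mathcal S,\mathcal S'$ are neighbors that differ at owner $j$, every event $\mathcal E$ determined by $(u,(x_{j'})_{j'\ne j})$ satisfies $\Pr_{\mathcal S}[\mathcal E]\le e^\varepsilon\Pr_{\mathcal S'}[\mathcal E]+\delta$.

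**Neighboring datasets.** User-level neighbors differ in the records of one user, and record-level neighbors differ in one record. Our algorithms satisfy the stronger, user-level notion. Our lower bound assumes only the record-level one.

Throughout, $0<\varepsilon\le10$ and $\delta\le1/2$. We use three standard facts.

- If a published transcript is differentially private, and each owner computes its output from the transcript and its own data, then the result is joint-DP [16].
- Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with Gaussian noise of scale $C\Delta\sqrt{T\log(1/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-DP [17].
- Sampling from a finite set with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/2)$ is $(\varepsilon,0)$-DP if the score has sensitivity $1$ [18].

Let $\Delta_B$ denote the probability simplex on $B$ points.

**Theorem 2.2 (Karasev [11, Theorem 1.1]).** *Let $B=(N+1)q+1$, and let $\mathcal T:\Delta_B\to\mathbb R^N$ be continuous. Then some point lies in the image of every face with $B-q$ vertices.*

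The letters $c,C$ denote positive absolute constants. We write $[t]_0^1$ for $t$ clipped to $[0,1]$. For functions with Lipschitz derivatives, second-derivative bounds are meant almost everywhere.

## 3 Joint-DP Algorithms

In both algorithms, each owner divides its users into $B$ groups and takes $T$ disjoint batches of $b$ records from each group. The division is fixed in advance, and is possible if $r\ge B$ and $m\ge2BTb$. Let $\hat f_{j,a,t}$ be the average loss on batch $t$ of group $a$ of owner $j$. We write $g^x,g^u$ for the two parts of a gradient $g$.

The function $f$ is $1$-smooth in the norm $(\frac1n\sum_j\|x_j\|^2+\|u\|^2)^{1/2}$, and $\mathsf{Stat}$ is the length of its gradient in that norm. A unit gradient step with error $e$ therefore satisfies
$$f_{\rm new}\le f_{\rm old}-\tfrac12\mathsf{Stat}^2+\tfrac12\|e\|^2.\tag{1}$$

### 3.1 Joint-DP by Replication

The first algorithm gives each group its own copy of the personalized parameters, so that one user influences only one copy directly.

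> **Algorithm 1: Replicated noisy SGD**
>
> 1. Set $u_0=0$ and $x_{j,a,0}=0$ for all $j,a$.
> 2. For $t=0,\dots,T-1$:
>    - Compute $g_{j,a,t}=\nabla\hat f_{j,a,t}(x_{j,a,t},u_t)$ and set $x_{j,a,t+1}=x_{j,a,t}-g^x_{j,a,t}$.
>    - Publish $u_{t+1}=u_t-\frac1{nB}\sum_{j,a}g^u_{j,a,t}+\mathcal N(0,\sigma^2I)$.
> 3. Publish a uniform $t<T$. Each owner independently draws a uniform $a_j\in[B]$. Return $u_t$ and $(x_{j,a_j,t})_j$.

**Theorem 3.1.** *For $\delta>0$ and suitable parameters, Algorithm 1 is user-level $(\varepsilon,\delta)$ joint-DP, makes at most $mn$ queries, and satisfies*
$$\mathbb E\,\mathsf{Stat}\le\frac1{\sqrt n}+O\bigg(\frac1{m^{1/4}}+\Big(\frac{\sqrt{\ell\log(1/\delta)}}{\varepsilon nm}\Big)^{1/6}+\Big(\frac{\sqrt{\ell\log(1/\delta)}}{\varepsilon nr}\Big)^{1/2}\bigg).$$

*Proof.* Let $\alpha$ be a large constant times the expression inside $O(\cdot)$. If $\alpha>1$, returning the origin suffices. Otherwise take
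$$T=b=\lceil\alpha^{-2}\rceil,\qquad B=\Big\lceil\frac{\sqrt{\ell\log(1/\delta)}}{\varepsilon n\alpha^2}\Big\rceil,\qquad\sigma=\frac{C\sqrt{T\log(1/\delta)}}{\varepsilon nB}.$$
Then $r\ge B$ and $m\ge2BTb$.

Given the published history, changing a user changes only one of the $nB$ gradients in each round. Each round thus has sensitivity $2/(nB)$, which gives privacy.

For utility, regard the copies as $nB$ owners and apply (1). Batches are fresh, so $\mathbb E\|e\|^2\le1/b+\ell\sigma^2=O(\alpha^2)$. Summing over rounds shows that the enlarged system has $\mathbb E\,\mathsf{Stat}^2=O(\alpha^2)$ at the random time $t$. Choosing one copy per owner preserves the expectation of the first term of $\mathsf{Stat}^2$. By independence, it adds variance at most $1/n$ to the second. ∎

### 3.2 Joint-DP by a Topological Central Point

To remove the $1/\sqrt n$ term, we run SGD under many weightings of the groups. We then publish a transcript that could have arisen without any particular small set of groups.

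**Theorem 3.2.** *Let $0<\alpha\le1$. If $r\ge\mathrm{poly}(n,\ell,1/\alpha,1/\varepsilon)$, then for every $k$ some user-level $(\varepsilon,0)$ joint-DP algorithm attains $\mathbb E\,\mathsf{Stat}=O(\alpha)$ with finitely many queries.*

*Proof.* Let $T=\lceil\alpha^{-2}\rceil$ and $\gamma=\alpha2^{-T}$. For $w\in\Delta_B$ and $U=(u_t)_{t<T}$, define owner $j$'s *local run* by
$$x_{j,0}=0,\qquad g_{j,t}=\sum_aw_a\nabla\hat f_{j,a,t}(x_{j,t},u_t),\qquad x_{j,t+1}=x_{j,t}-g^x_{j,t}.$$
Its *report* at time $t$ is $(g^u_{j,t},\|g^x_{j,t}\|)$. If $\|w-w'\|_1+\max_t\|u_t-u_t'\|\le\rho$, induction gives
$$\|x_{j,t}-x'_{j,t}\|\le(2^t-1)\rho,\qquad\|g_{j,t}-g'_{j,t}\|\le2^t\rho.\tag{2}$$

The *joint run* with weights $w$ uses $u_0=0$ and $u_{t+1}=u_t-\frac1n\sum_jg^u_{j,t}$. Let $\mathcal T(w)\in[-T,T]^N$, where $N=T(\ell+n\ell+n)$, list its sequence $U$ and all its reports. If $w_a=0$, then $\mathcal T(w)$ does not depend on group $a$ of any owner.

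Let $\mathcal G$ be a minimal $\gamma/2$-net of $[-T,T]^N$. Set $q=\lceil\frac2\varepsilon\log(|\mathcal G|/\alpha)\rceil$ and $B=(N+1)q+1$; both are polynomially bounded. The map $\mathcal T$ is Lipschitz with a constant independent of the data. So we can fix in advance a finite $\mathcal W\subset\Delta_B$ such that each $w$ has a $w'\in\mathcal W$ with $\operatorname{supp}w'\subseteq\operatorname{supp}w$ and $\|\mathcal T(w)-\mathcal T(w')\|\le\gamma/2$.

*The published point.* The *depth* of $\xi\in\mathcal G$ is the least size of a set $A\subseteq[B]$ such that no $w\in\mathcal W$ vanishing on $A$ has $\|\mathcal T(w)-\xi\|\le\gamma$. If $A$ has this property and a user in group $a$ changes, then $A\cup\{a\}$ has it afterwards. Hence depth has sensitivity $1$.

Publish $\xi$ with probability proportional to $\exp(\varepsilon\,\mathrm{depth}(\xi)/2)$. By Theorem 2.2, some point of $\mathcal G$ has depth greater than $q$. The published point therefore has depth $0$ with probability at most $|\mathcal G|e^{-\varepsilon q/2}\le\alpha$.

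*The outputs.* Read $\xi$ as a sequence $\hat U$ and a list of reports. The *score* of time $t$ is the formula for $\mathsf{Stat}$ evaluated on the published reports for that time. Let $\hat t$ minimize the score, and output $\hat u_{\hat t}$. Owner $j$ chooses the $w_j\in\mathcal W$ whose local run against $\hat U$ has its report at time $\hat t$ closest to the published one. It outputs that run's $x_{j,\hat t}$. This uses only $\xi$ and its own data, so the algorithm is joint-DP.

*Utility.* For fixed $(w,U)$, the point $x_{j,t}$ is independent of the batches of round $t$. When $b\ge C/\alpha^2$, McDiarmid's inequality gives $\|g_{j,t}-\nabla f_j(x_{j,t},u_t)\|\le\alpha$ except with probability $e^{-cb\alpha^2}$. Take a union bound over $j$, $t$ and a $\gamma$-net of $\Delta_B\times[-T,T]^{\ell T}$, and extend by (2). For a polynomially large $b$, with probability at least $1-\alpha$, all these gradient errors are at most $3\alpha$.

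Suppose this holds and $\xi$ has positive depth, so that $\|\mathcal T(w^\circ)-\xi\|\le\gamma$ for some $w^\circ\in\mathcal W$. By (1), the joint run with weights $w^\circ$ has $\mathsf{Stat}^2\le11\alpha^2$ at some time. Thus the score of $\hat t$ is $O(\alpha)$. By (2), the choice $w^\circ$ would reproduce each owner's published report to within $2\alpha$, so $w_j$ does too. The output therefore has $\mathsf{Stat}$ at most the score plus $5\alpha$. The failure events contribute at most $2\alpha$ to the expectation. ∎

## 4 A Query Lower Bound for Joint-DP

**Theorem 4.1.** *Let $Q\ge m\ge2$, $\delta\le1/(20m)$, $k\ge(m\log Q)^C$ and $\ell\ge Cn\log m$. For every record-level $(\varepsilon,\delta)$ joint-DP algorithm that makes at most $Q$ queries, there are a regular loss and distributions $\mathcal P_1,\dots,\mathcal P_n$ for which its output satisfies*
$$\mathbb E\|\nabla f(x,u)\|\ge\frac{c}{\sqrt n\,\log m\,\log Q}.$$

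We first build a loss for one owner, in which each possible record has a secret label. At any approximately stationary point, $x$ encodes a weighting of the records and $u$ is close to a mixture of their labels. An algorithm with few queries can give weight only to records in its sample, and can find only mixtures of at most two labels. Its output $u$ then identifies a member of the sample.

Auxiliary notation in this section is independent of Section 3.

### 4.1 Selecting Two Records Continuously

A square has no continuous retraction onto its boundary. However, the place where an attempted retraction fails can be hidden.

**Lemma 4.2.** *For each integer $J\ge1$ there is a random $CJ^2$-Lipschitz map $R:[0,1]^2\to[0,1]^2$ that fixes the boundary pointwise and has the following property. Any procedure that adaptively inspects $R$ on $J$ balls of radius $c/J^2$ sees only boundary values with probability at least $0.99$.*

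*Proof.* Let $\gamma:[0,1]\to\partial[0,1]^2$ traverse the boundary at constant speed, with $\gamma(0)=\gamma(1)=(0,0)$. Write points as $o+\rho(\gamma(\vartheta)-o)$, where $o$ is the center of the square.

Set $N=16J$ and $\tau=1/(2400J)$. Let $g:[0,1]\to[\frac14,\frac34]$ be piecewise linear, with independent uniform values at the knots $i/N$. With $\omega=[4\rho-3]_0^1$, define
$$R=[4\rho-1]_0^1\cdot\gamma\Big(\omega\vartheta+(1-\omega)\Big[\frac{\vartheta-g(\rho)}{\tau}\Big]_0^1\Big).$$
The formula agrees at $\vartheta=0$ and $\vartheta=1$, vanishes for $\rho\le\frac14$, and is the identity at $\rho=1$. It is $O(N/\tau)$-Lipschitz. For $\rho\ge\frac12$ its values lie on the boundary. For $\rho\le\frac34$ its value is $(0,0)$ unless $\rho>\frac14$ and $0<\vartheta-g(\rho)<\tau$.

Put $\rho_t=\frac34-3t/N$, so that $\rho_J>\frac12$. Consider a simulated run. If the center $(\rho,\vartheta)$ of inspection $t$ has $\rho\ge\rho_t+1/N$, answer truthfully. Otherwise answer with the constant $(0,0)$. This run shows only boundary values, and its first $t$ answers depend only on knots at positions at least $\rho_t$.

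A constant answer can be wrong only if $|\vartheta-g(\rho)|\le3\tau$ at the center. There, $g(\rho)$ is a convex combination of two knot values independent of all earlier answers, so its conditional density is at most $4$. The simulated and true runs therefore differ with probability at most $24\tau J=0.01$. ∎

**Lemma 4.3.** *Let $M\ge2$ be a power of two. There are a number $K\ge1$ with $\log K=O(\log M\log(MQ))$ and a random $K$-Lipschitz map $P:\Delta_M\to\Delta_M$ such that:*

1. *$w_i=0$ implies $P_i(w)=0$.*
2. *Any procedure that adaptively inspects $P$ on $Q+1$ balls of radius $1/K$ sees, with probability at least $0.99$, only vectors with at most two nonzero entries.*

*Proof.* Take $R$ from Lemma 4.2 with $J=M^2(Q+1)$. Start from $t_i=\min(1,Mw_i)$, and note that some $t_i$ equals $1$.

Merge blocks of coordinates along a balanced binary tree. To merge blocks $I$ and $I'$, compute the displacement $R(t_i,t_{i'})-(t_i,t_{i'})$ for every $(i,i')\in I\times I'$. Add all displacements simultaneously to their coordinates, and clip to $[0,1]$. Coordinates in $\{0,1\}$ never move, because $R$ fixes the boundary.

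After the last merge, put $P_i=t_i\prod_{i'<i}(1-t_{i'})$. This is a probability vector satisfying property 1.

Each level of the tree is $CMJ^2$-Lipschitz in the maximum norm. Take $K=(CMJ^2)^{\log_2M+2}$. Then $P$ is $K$-Lipschitz, and on a ball of radius $1/K$ each argument of $R$ moves by at most $c/J^2$. One inspection of $P$ can thus be simulated by $M^2$ inspections of $R$.

Suppose these show only boundary values. By induction, each block then has at most one fractional coordinate: in a merge, at most one pair is fractional in both entries, and $R$ moves that pair to the boundary. So $P$ is supported on the fractional coordinate and the first coordinate equal to $1$. ∎

### 4.2 Records and Labels

Let $M$ be a power of two in $[100m^2,200m^2)$. Let $d=\lceil CM^2\log Q\rceil$ and $\ell_0=\lceil C\log m\rceil$, with $C$ large. Draw the following independently:

- the map $P$ of Lemma 4.3;
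- $\theta,\xi_1,\dots,\xi_M\sim\mathcal N(0,I_d/d)$, which give the records $z_i=\theta+\xi_i$;
- uniform unit vectors $a_1,\dots,a_M\in\mathbb R^{\ell_0}$, the labels.

The owner's distribution is uniform on $z_1,\dots,z_M$, with mean $\bar z$. Call the draw *typical* if
$$\big|\langle z_i,z_{i'}\rangle-1-\mathbf 1[i=i']\big|\le\frac{0.01}M\ \text{ for all }i,i',\qquad|\langle a_i,a_{i'}\rangle|\le0.1\ \text{ for }i\ne i'.$$
By standard concentration and a union bound, this has probability at least $0.99$. We assume it through Section 4.3.

Let $Z$ have columns $z_i$, let $\kappa=1/25$, and define
$$G(y)=\max_{w\in\Delta_M}\Big\{\langle y,Zw\rangle-\frac\kappa2\|w\|^2\Big\}-\frac12\|y\|^2.$$
The maximizer is $w_i(y)=(\langle y,z_i\rangle-\nu)_+/\kappa$ for a threshold $\nu=\nu(y)$. Hence $\nabla G(y)=Zw(y)-y$ and $G(y)\le\nu+\kappa/2$. Also $G(y)\le0$ for $\|y\|\ge3$.

For maximizers $w,w'$ at $y,y'$, strong concavity gives $\kappa\|w-w'\|^2\le\langle y-y',Z(w-w')\rangle$. The entries of $w-w'$ sum to zero, so typicality gives $\|Z(w-w')\|^2\le1.01\|w-w'\|^2$. Thus $w(\cdot)$ is $26$-Lipschitz and $G$ is $C$-smooth.

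Fix a nonincreasing function $\pi$ with Lipschitz derivative that is constant on $(-\infty,0.1]$ and equals $(0.3-t)_+^2$ for $t\ge0.2$. The penalty $V=\pi\circ G$ is nonnegative and $C$-smooth. In particular, $\|\nabla V\|\le C\sqrt V$.

**Lemma 4.4.** *We have $V(\bar z)=0$, and $\langle\nabla V(y),y-\bar z\rangle\ge0$ for all $y$. If $V(y)<0.01$, then $G(y)>0.2$ and $V(y)\le\|\nabla V(y)\|^2$.*

*Proof.* Uniform weights give $G(\bar z)\ge\frac12\|\bar z\|^2-\frac\kappa2>0.3$, so $V(\bar z)=0$. The other claims are trivial where $G>0.3$. Where $G\le0.3$, writing $w=w(y)$,
$$\langle\nabla G,\bar z-y\rangle=\langle Zw,\bar z\rangle-G-\tfrac\kappa2\|w\|^2+\tfrac12\|y-\bar z\|^2-\tfrac12\|\bar z\|^2\ge0.99-0.3-0.02-0.51>0,$$
$$\|\nabla G\|^2=\|Zw\|^2-2G-\kappa\|w\|^2\ge0.35.$$
The first inequality and $\pi'\le0$ give the inner product claim. If $V<0.01$, then $G>0.2$ by monotonicity of $\pi$, and $\|\nabla V\|^2=4V\|\nabla G\|^2\ge V$. ∎

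Define the label map
$$\Lambda_0(y)=[10G(y)-1]_0^1\sum_iP_i(w(y))\,a_i.$$
It has norm at most $1$ and is $C\sqrt MK$-Lipschitz. Let $\Lambda(y)$ be its average over the ball of radius $\mu=c/(MK)$ around $y$, with $c$ small. Such averaging turns a Lipschitz bound $K'$ into a second-derivative bound $K'd/\mu$. So, with
$$L=\lceil\log_2(d/\mu)\rceil=O(\log m\log Q),$$
we have
$$\|\Lambda-\Lambda_0\|\le0.01,\qquad\|D\Lambda\|\le2^L,\qquad\|D^2\Lambda\|\le4^L/100.\tag{3}$$

A superscript $-i$ denotes the same construction with the constraint $w_i=0$ added to the definition of $G$. The functions $V^{-i}$ and $\Lambda^{-i}$ obey the same derivative bounds. By Lemma 4.3(1), they involve neither $z_i$ nor $a_i$. Put $\tilde z_i=\frac1M\sum_{i'\ne i}z_{i'}$.

**Lemma 4.5.** *If $\|y\|\ge4$ or $\langle y,z_i-\tilde z_i\rangle\le\kappa/(2M)$, then $V=V^{-i}$ and $\Lambda=\Lambda^{-i}$ in a neighborhood of $y$.*

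*Proof.* It suffices to show that $V$ and $\Lambda_0$ agree with their $-i$ versions at each $y'$ within $2\mu$ of $y$. They agree if $w_i(y')=0$. They also agree if $G(y')\le0.1$, because $G^{-i}\le G$. This covers the case $\|y\|\ge4$.

In the remaining case, $w_i(y')>0$ and $\langle y',z_i-\tilde z_i\rangle\le\kappa/M$. The weights sum to one, so $\sum_{i'\ne i}\langle y',z_{i'}\rangle\le(M-1)\nu+\kappa$. Therefore
$$\nu<\langle y',z_i\rangle\le\frac{(M-1)\nu+2\kappa}M.$$
This gives $\nu<2\kappa$, and so $G(y')<0.1$. ∎

### 4.3 A Smooth Loss

The derivatives of $\Lambda$ are too large to use it directly in a regular loss. We let the personalized parameters store $y$ at $L$ successively finer scales.

Let $\omega_1,\dots,\omega_W\in\{\pm1\}^d$, with $W=O(d^2)$, be a sample space of four-wise independent uniform signs [19]. Define the Fourier feature map (compare [20])
$$E(y)=W^{-1/2}\big(\cos\langle\omega_i,y\rangle,\ \sin\langle\omega_i,y\rangle\big)_{i\le W}.$$
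It has norm $1$. The second and fourth moments of the signs, together with $1-\cos t\ge t^2/2-t^4/24$, give
$$\|DE\,e\|=\|e\|,\qquad\|D^2E[e,e]\|\le\sqrt3\|e\|^2,\qquad\|E(y+e)-E(y)\|^2\ge\|e\|^2-\tfrac14\|e\|^4.\tag{4}$$

Fix a smooth nondecreasing $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a progress variable $s\in\mathbb R$, put $\beta_t=\beta(s-t)$ and
$$\Phi_s(y)=\big(y,\ \beta_1E(2y),\ \dots,\ \beta_LE(2^Ly)\big),\qquad\bar\Phi_s(y)=\big(\Phi_s(y),\ \beta_{L+1}\Lambda(y)\big),\qquad\lambda_s^2=1+\sum_{t=1}^L4^t\beta_t^2.$$
Then $\|D_y\Phi_s\,e\|=\lambda_s\|e\|$, and $\lambda_s$ is within a constant factor of $2^{\min(s_+,L)}$. Only one $\beta_t$ varies at a time, so (3) and (4) give
$$\begin{gathered}\|\partial_s\bar\Phi_s\|+\|\partial_s^2\bar\Phi_s\|\le C,\qquad\|D_y\bar\Phi_s\|+\|\partial_sD_y\bar\Phi_s\|\le C\lambda_s,\\ \|D_y^2\bar\Phi_s\|+|\partial_s\lambda_s^2|+|\partial_s^2\lambda_s^2|\le C\lambda_s^2.\end{gathered}\tag{5}$$
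Moreover,
$$\|\Phi_s(y)-\Phi_s(y')\|\le\rho\le\tfrac14\quad\Longrightarrow\quad\|y-y'\|\le C\rho/\lambda_s.\tag{6}$$
To see this, start from $\|y-y'\|\le\rho$. If $2^{t-1}\|y-y'\|\le2\rho$ and $\beta_t=1$, then $2^t\|y-y'\|\le1$, and (4) improves this to $2^t\|y-y'\|\le2\rho$. Iterating proves (6).

The personalized parameters are $x=(v,s)$, where $v$ has the dimension of $\Phi_s$. The shared parameters are $u\in\mathbb R^{\ell_0}$. Write $p=(v,u)$. We choose three small absolute constants in the order $c_0,\eta,\zeta$, and define
$$\Gamma(y;p,s)=\|p-\bar\Phi_s(y)\|^2+c_0\lambda_s^2V(y),\qquad\varphi(p,s)=\min_y\Gamma(y;p,s).$$
By coercivity, the minimum is attained and $\varphi$ is continuous.

Call $(p,s)$ *near* if $\|u\|\le2$ and $\|v-\Phi_s(\hat y)\|\le2\sqrt\eta$ for some $\hat y$. Fix such a $\hat y$ as a function of $(v,s)$. Let $\mathcal B$ be the closed ball of radius $C_1\sqrt\eta/\lambda_s$ around it, where $C_1$ is five times the constant in (6). None of these notions depends on the random draw.

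**Lemma 4.6.**

1. *If $(p,s)$ is not near, then $\varphi\ge4\eta$. If it is near, then $\Gamma(\cdot;p,s)$ exceeds $4\eta$ outside the interior of $\mathcal B$ and is $\lambda_s^2$-strongly convex on $\mathcal B$.*
2. *On $\{\varphi<2\eta\}$, the minimizer $y$ is unique and $\nabla\varphi=\nabla_{p,s}\Gamma(y;p,s)$. This gradient is bounded by $C$ and locally $C$-Lipschitz.*
3. *On the same set, $\varphi\le C\|\nabla_p\varphi\|^2$.*

*Parts 1 and 2 also hold for the $-i$ construction.*

*Proof.* The lower bounds in part 1 follow from $\|\Lambda\|\le1$ and (6). On $\mathcal B$ we have $\|v-\Phi_s(y)\|\le C\sqrt\eta$ and $\|u-\beta_{L+1}\Lambda(y)\|\le3$. Also $\lambda_s\ge2^L$ whenever $\beta_{L+1}>0$. By (3) and (5),
$$\nabla_y^2\Gamma\succeq(2-C\sqrt\eta-0.06-Cc_0)\lambda_s^2I\succeq\lambda_s^2I.$$

For part 2, uniqueness follows from part 1. The minimizer is therefore continuous in $(p,s)$, and Danskin's theorem gives the gradient formula. Fix a base point with progress $s_0$, and rescale $y$ to $\tilde y=\lambda_{s_0}y$. Close to the base point and its minimizer, $\Gamma<2\eta$. Hence $\|p-\bar\Phi_s(y)\|$, $\lambda_s^2V$ and $\lambda_s\|\nabla V\|$ are all $O(1)$ there. By (5), all first and second derivatives of $\Gamma$ in $(\tilde y,p,s)$ are then $O(1)$, while $\Gamma$ is $\Omega(1)$-strongly convex in $\tilde y$. So the minimizing $\tilde y$ is locally $C$-Lipschitz in $(p,s)$, and so is $\nabla\varphi$.

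For part 3, optimality of $y$ gives $c_0\lambda_s^2\nabla V=2(D_y\bar\Phi_s)^\top(p-\bar\Phi_s)$. Thus $\lambda_s\|\nabla V\|\le C\|p-\bar\Phi_s\|$. Since $V<2\eta/c_0<0.01$, Lemma 4.4 gives $\lambda_s^2V\le C\|p-\bar\Phi_s\|^2$. Finally, $\nabla_p\varphi=2(p-\bar\Phi_s)$. ∎

Let $\chi$ be smooth, equal to $0$ below $\eta/2$ and to $1$ above $\eta$, with $\chi'>0$ in between. Put $\psi=\chi(\varphi)$. By Lemma 4.6, $\psi$ is globally $C$-Lipschitz and $C$-smooth, and
$$|\partial_s\psi|\le C\|\nabla_p\psi\|\ \text{ everywhere},\qquad\|\nabla_p\psi\|\ge c\ \text{ where }\psi\in[\tfrac14,\tfrac34].\tag{7}$$

Let $H_a(p)=\max_{\|g\|\le a}\{\langle g,p\rangle-\frac12\|g\|^2\}$ be the Huber function, and let $\bar s=L+3$. For a record $z$ with $\|z\|\le2$, define
$$F(p,s;z)=\psi\cdot\big(H_1(s)+\bar s+1\big)+(1-\psi)\,H_1(s-\bar s)+\zeta\big(H_4(p)-\langle(z,0),p\rangle+2\big).$$
When $p$ correctly encodes a point of zero penalty, this loss pushes $s$ towards $\bar s$. When $p$ is far from such an encoding, it pushes $s$ back to $0$.

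The coefficient of $\psi$ is $A(s)=H_1(s)-H_1(s-\bar s)+\bar s+1$. It lies in $[1,2\bar s+1]$ and has $|A'|,|A''|\le2$. All three terms of $F$ are nonnegative. It follows that $F/(C_2L)$ is regular for an absolute constant $C_2$. Since $F$ is affine in $z$, its population version is $F(\cdot;\bar z)$.

**Lemma 4.7.** *If $\|\nabla F(p,s;\bar z)\|\le c_1:=\zeta\sqrt\eta/2$, then $s>L+2$ and $\varphi(p,s)<\eta$.*

*Proof.* The last term of $F$ has gradient of norm at most $6\zeta$, so $A\|\nabla_p\psi\|\le7\zeta$. For small $\zeta$, (7) gives $\psi\notin[\frac14,\frac34]$ and $A|\partial_s\psi|\le C\zeta$. The bound on $\partial_sF$ then yields
$$\big|\psi H_1'(s)+(1-\psi)H_1'(s-\bar s)\big|<\tfrac12.$$
If $\psi<\frac14$, this forces $s>\bar s-1$, and we are done.

If $\psi>\frac34$, it forces $s<1$, so $\bar\Phi_s(y)=(y,0)$ and $\lambda_s=1$. Let $p^*=(\bar z,0)$. Where $\varphi<2\eta$, optimality of $y$ and Lemma 4.4 give
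$$\langle\nabla_p\varphi,p-p^*\rangle=2\|p-(y,0)\|^2+c_0\langle\nabla V(y),y-\bar z\rangle\ge0.$$
Elsewhere $\nabla\psi=0$. In both cases $\langle\nabla_p\psi,p-p^*\rangle\ge0$.

We also have $\eta/2<\varphi\le\Gamma(\bar z;p,s)=\|p-p^*\|^2$. The convex function $H_4(p)-\langle p^*,p\rangle$ equals $\frac12\|p-p^*\|^2$ plus a constant within distance $2$ of $p^*$. Its derivative at $p$ in the direction away from $p^*$ is therefore at least $\sqrt{\eta/2}$. Hence $\|\nabla_pF\|\ge\zeta\sqrt{\eta/2}>c_1$, a contradiction. ∎

### 4.4 Proof of Theorem 4.1

Consider one owner, with an unconditioned random draw. Let $\mathsf{Typ}$ be the event that the draw is typical, and let
$$\mathcal E_i=\{u:\|u\|\le2,\ \langle u,a_i\rangle\ge\tfrac13\}.$$

**A stationary output names a record.** Fix typical records and labels, the sample and the algorithm's coins, so that only $P$ is random.

The answer to a query depends on $P$ only if the query is near and has $s>L+1$. In that case, Lemma 4.6 shows that it is determined by $\Lambda$ on $\mathcal B$, a ball of radius at most $2^{-L}\le\mu$. It is therefore determined by $P$ on the ball of radius $52\mu\le1/K$ around $w(\hat y)$. Treat the output as one more query. By Lemma 4.3, with probability at least $0.99$, all values of $P$ on these balls have at most two nonzero entries.

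Suppose this holds and the output has $\|\nabla F(\cdot;\bar z)\|\le c_1$. By Lemmas 4.7 and 4.4, its minimizer $y\in\mathcal B$ satisfies $G(y)>0.2$ and $\|u-\Lambda(y)\|\le\sqrt\eta$. Thus $\Lambda_0(y)$ is a convex combination of at most two labels, and $\|u-\Lambda_0(y)\|\le0.1$. The label $a_i$ of larger weight has $\langle u,a_i\rangle\ge0.5-0.05-0.1>\frac13$. Hence
$$\Pr\Big[\mathsf{Typ},\ \|\nabla F\|\le c_1,\ u\notin\bigcup_i\mathcal E_i\Big]\le0.01.\tag{8}$$

**An absent record is not named.** Fix $i$ and a list of $m$ indices that omits $i$. We claim that, on the corresponding dataset,
$$\Pr[\mathsf{Typ},\ u\in\mathcal E_i]\le M^{-4}.\tag{9}$$

Condition on $P$, the coins, and all $(z_{i'},a_{i'})$ with $i'\ne i$. We may assume these satisfy the typicality conditions among themselves. Run the algorithm against $F^{-i}$. Its queries and its output $u^-$ are now fixed. For each near query, let $y^-$ minimize $\Gamma^{-i}$ on $\mathcal B$.

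Gaussian conditioning gives $z_i-\tilde z_i\sim\mathcal N(0,(1+1/M)I/d)$. So, except with probability $Qe^{-cd/M^2}$, every $y^-$ satisfies the hypothesis of Lemma 4.5.

Suppose this holds and the draw is typical. Then $\Gamma$ agrees with $\Gamma^{-i}$ around each $y^-$. Thus $y^-$ is a local minimizer of $\Gamma$ on $\mathcal B$, and by convexity a global minimizer there. If the common minimum is below $2\eta$, Lemma 4.6(2) gives the same value and gradient for both losses. Otherwise both have $\psi=1$ locally, as they do at queries that are not near. The runs against $F$ and $F^{-i}$ therefore coincide.

Finally, $a_i$ is still uniform, so $\Pr[u^-\in\mathcal E_i]\le e^{-\ell_0/72}$. The choices of $d$ and $\ell_0$ give (9).

**Applying privacy.** The sampled indices are distinct with probability at least $0.995$. Fix such a list. If it contains $i$, replacing that entry gives a neighboring dataset to which (9) applies. Since $u$ is $(\varepsilon,\delta)$-DP for every typical draw,
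$$\Pr\Big[\mathsf{Typ},\ u\in\bigcup_i\mathcal E_i\Big]\le Me^{10}M^{-4}+m\delta\le0.06.$$
Together with (8), this gives
$$\Pr\big[\|\nabla F\|\le c_1\ \big|\ \mathsf{Typ}\big]\le0.1.\tag{10}$$

**Many owners.** Draw $n$ independent copies $F_1,\dots,F_n$, each conditioned to be typical. Assign them disjoint blocks $u_j\in\mathbb R^{\ell_0}$ of the shared parameters. Tag each record with its owner, and set
$$h(x,u,(j,z))=F_j(x,u_j;z)/(C_2L).$$
This uses $n\ell_0\le\ell$ shared coordinates and $O(d^2L)\le k$ personalized ones. The loss ignores any others.

After conditioning on all other copies and their samples, the algorithm is a $Q$-query private algorithm for copy $j$, so (10) applies to it. Different copies use disjoint coordinates of $\nabla f$. By Cauchy–Schwarz,
$$\mathbb E\|\nabla f\|=\frac{\mathbb E\big(\sum_j\|\nabla F_j\|^2\big)^{1/2}}{C_2Ln}\ge\frac{\sum_j\mathbb E\|\nabla F_j\|}{C_2Ln^{3/2}}\ge\frac{0.9\,c_1}{C_2L\sqrt n}.$$
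Some draw attains at least this expectation, and $L=O(\log m\log Q)$. ∎

### 4.5 Discussions

The table compares gradient norms at the record level, with $n$ and $\varepsilon$ fixed, $\delta=m^{-2}$, $\ell=\Theta(n\log m)$, and $k$ a large polynomial in $m$. The first entry is Algorithm 1 with $B=1$ and $\sigma=0$.

| No privacy, $mn$ queries | Joint-DP, $\mathrm{poly}(m)$ queries | Joint-DP, unlimited queries |
|---|---|---|
| $O(m^{-1/4})$ | between $\frac{c}{\sqrt n\log^2m}$ and $\frac{C}{\sqrt n}$ | $m^{-\Omega(1)}$ |

**Adding noise only to the shared parameters.** Consider Algorithm 1 with $B=1$ and $T=b=\lfloor\sqrt m\rfloor$. Calibrate its noise as if a record affected only its own gradient, so that $\sigma=C\sqrt{\log(1/\delta)}/(\varepsilon nb)$. By (1), it attains
$$\mathbb E\,\mathsf{Stat}=O\Big(m^{-1/4}+\frac{\sqrt{\ell\log(1/\delta)}}{\varepsilon n\sqrt m}\Big).$$
For large $m$ this is below the bound of Theorem 4.1, so the method is not joint-DP. No polynomial-query modification can make it joint-DP while keeping this guarantee. The noisy SGD of [1] is calibrated on the same premise. Our theorem does not address their convex statement or their particular networks, but it shows that this calibration cannot certify non-convex training in general.

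**Scope.** The hard instances satisfy the assumption of [1] that all owners have a common optimal $u^*$, because different owners use different blocks. They require $k$ to be polynomially larger than $m$. Some condition of this kind is necessary, since for small $k$ one can add noise to every parameter. The bound concerns algorithms that access the loss by queries, and does not cover methods that exploit the formula of a particular loss.

## 5 Conclusion

For smooth non-convex losses with many personalized parameters, the number of owners determines what polynomial-query joint-DP algorithms can achieve, even though enough users would make any accuracy statistically possible. Three questions remain open: the exact logarithmic factor, the right rate when $\ell\ll n$, and the smallest $k$ at which the barrier appears.
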